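# Causal Effect Identification Is Undecidable for a Mixture of Fourteen DAGs with Latent Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a mixture of directed acyclic graphs (DAGs), an unrecorded variable decides which DAG generates each sample. Suppose that all of the DAGs are known. We ask whether one can then tell if a causal effect is determined by observational data. A polynomial time algorithm does this for a single DAG. We prove that no algorithm does it for a mixture of fourteen DAGs with latent confounders. Here the observed variables have finite but unspecified state spaces, and identification is required at every strictly positive observed distribution. The result holds even if the DAGs share a causal order, only three mechanisms vary, and the effect is identifiable in each DAG separately. It persists if we assume faithfulness, or if we know the mixing distribution. Mixtures of DAGs with latent confounders therefore have no sound and complete analogue of the do-calculus.

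## 1. Introduction

A causal effect is *identifiable* when the causal graph and the observational distribution determine it. Identifiability is what allows a learned graph to stand in for an experiment. The theory is complete for a single DAG, even with latent confounders: an algorithm either returns a formula for the effect or certifies that none exists [1, 2].

Many populations do not follow a single DAG. Strobl [3] proposed to describe them with a *mixture of DAGs*, where a variable $T$, such as time or disease status, selects the graph. Identification becomes harder when $T$ is not recorded. For example, a drug $X$ may cause an outcome $Y$ in one group of patients, while a latent condition causes both in another group. The effect equals $P(y\mid x)$ in the first group and $P(y)$ in the second. The pooled data do not reveal how much of the association comes from each group. Additional measured variables can remove the ambiguity, so we would like an algorithm that tells us when they do.

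We show that no such algorithm exists. Identifiability is undecidable for a mixture of fourteen DAGs with latent confounders, under the usual convention that the graphs are given but the state spaces are not. The graphs in our proof contain no feedback or selection bias, and $X$ causes $Y$ in only one of them. Edges from latent variables may differ between the DAGs, as the framework of [3] permits.

Section 2 reviews earlier work, and Section 3 fixes notation. Section 4 states the results, Section 5 describes the reduction, and Section 6 concludes. The Appendix contains the proofs.

## 2. Related Work

Research on mixtures of DAGs has concentrated on discovery. Strobl [3] and Saeed et al. [4] give Markov properties and constraint-based algorithms. Varıcı et al. [5] recover edges using interventions. Gordon et al. [6] identify effects under additional assumptions when all components share one DAG.

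Other work extends identification beyond a single DAG. Mokhtarian et al. [7] give a complete algorithm when the graph depends on *observed* root variables. Tikka et al. [8] allow general context-specific independence among binary variables. They prove NP-hardness, give a sound calculus and ask whether a complete theory is possible. Kivva et al. [9] show that the do-calculus is incomplete for another extension of the identification problem. Our result excludes every calculus for unspecified state spaces, although the graph depends on only one latent root.

Conditional independence implication is undecidable [10, 11], even when the premises come from two DAGs [12]. We do not reduce from that problem, and our counterexamples can be made faithful. We start from Slobodskoi's theorem on finite groups [13, 14]. Lemma 1 is a routine consequence of it, and closely related statements appear in [15]. We borrow two further ideas. Moving an operator from one side of a shared tensor to the other is standard in the theory of nonlocal games [16]. Replacing a latent variable by a function of a noisy proxy underlies proximal inference [17].

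## 3. Background

### 3.1 Terminology

A *mixture structure* $\mathcal G$ is a list of DAGs $\mathbb G^1,\dots,\mathbb G^q$ over the same observed and latent vertices. One latent vertex, the *mixture variable* $T$, has no parents and has the same children in every DAG. Only the children of $T$ may have different parents in different DAGs.

The *fused graph* $\mathbb F$ is the union of the DAGs. The *mixture graph* $\mathbb M$ is their disjoint union with all copies of $T$ merged [3, 4].

### 3.2 Probabilistic Interpretation

A *model* of $\mathcal G$ gives each observed variable a finite state space and each latent variable an arbitrary one. It divides the values of $T$ into sets $\mathcal T^1,\dots,\mathcal T^q$ with probabilities $\pi_j>0$. Given $T=t\in\mathcal T^j$, the other variables factorize according to $\mathbb G^j$. The conditional distribution of a variable given its parents is its *mechanism*. Only the mechanisms of the children of $T$ may depend on $t$. We require the observed distribution to be strictly positive.

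The intervention $\mathrm{do}(x)$ replaces the mechanism of $X$ by the constant $x$ in every DAG. A model is *faithful* if every conditional independence among observed variables corresponds to a d-separation among their sets of copies in $\mathbb M$.

## 4. Identification over Mixtures

**Definition 1.** The effect of $X$ on $Y$ is *identifiable* in $\mathcal G$ if any two models of $\mathcal G$ with the same observed distribution have the same $P(y\mid \mathrm{do}(x))$ for all $x$ and $y$.

**Theorem 1.** *No algorithm decides, given a mixture structure with $q=14$ and observed vertices $X$ and $Y$, whether the effect of $X$ on $Y$ is identifiable. The identifiable instances are not even recursively enumerable. Both claims hold for structures in which:*

1. *$\mathbb F$ is acyclic and no latent variable has a parent;*
2. *$T$ has three children;*
3. *the effect equals $P(y\mid x)$ in $\mathbb G^1$, and $X$ is not an ancestor of $Y$ in any other DAG.*

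*Both claims remain true if Definition 1 is restricted to faithful models. They also remain true if it is restricted to models where $T$ is uniform on fourteen values, one for each DAG.*

A *calculus* is any system of finite, mechanically checkable derivations of identifiability. The conclusions of a calculus are recursively enumerable. Theorem 1 therefore shows that every sound calculus misses some identifiable effect. A search over small models cannot settle the question either.

**Corollary 1.** *There is no computable function $s$ such that every non-identifiable effect in a structure $\mathcal G$ with fourteen DAGs has a counterexample with at most $s(\mathcal G)$ states per observed variable.*

## 5. The Reduction

### 5.1 Strategy

Two models with the same observed distribution can disagree about the contribution of each DAG, provided that the disagreements sum to zero. We build DAGs whose disagreements can cancel only when three conditional expectation operators satisfy prescribed relations on an invariant subspace. These relations encode an arbitrary system of matrix equations.

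### 5.2 Matrix Systems

A *matrix system* $\mathcal E$ is a finite list of equations of the forms
$$u=0,\qquad u=1,\qquad u=vv'+ww',$$
where each letter is one of the unknowns $u_1,\dots,u_m$. The system is *solvable* if real $p\times p$ matrices satisfy it for some $p\ge1$.

**Lemma 1.** *The unsolvable matrix systems are not recursively enumerable.*

### 5.3 Three Projections

A *triple* is a finite dimensional real inner product space $H$ with orthogonal projections $e_A,e_B,e_C$. We use six *labels* $A,B,C,\bar A,\bar B,\bar C$. For $S\in\{A,B,C\}$, let $H_S$ be the range of $e_S$ and let $H_{\bar S}$ be its kernel. For a set of labels $\Pi$, let $H_\Pi=\sum_{\lambda\in\Pi}H_\lambda$.

A *test* is a sequence $(\Pi_1,\Delta_1),\dots,(\Pi_n,\Delta_n)$ with $\Pi_l\subseteq\{A,\bar A,B,C\}$ and $\Delta_l\subseteq\{A,\bar A,\bar B,\bar C\}$. A triple *passes* the test if every $v\in H$ admits vectors $v_1=v,v_2,\dots,v_n,v_{n+1}=0$ with
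$$v_l\in H_{\Pi_l},\qquad v_l-v_{l+1}\in H_{\Delta_l}\qquad(1\le l\le n).\tag{1}$$

Let $K=(K_{SS'})$ be a positive definite matrix with $3\times3$ blocks, indexed by $A,B,C$, whose diagonal blocks are identities. The triple $H(K)$ has a basis with Gram matrix $K$, divided into three nonempty groups, and $e_S$ projects onto the span of group $S$.

**Lemma 2.** *From $\mathcal E$ we can compute finitely many tests with the following properties.*

*(a) If a triple with $e_A\ne0$ passes them, then $\mathcal E$ has a solution of size $\operatorname{rank}e_A$.*

*(b) If $\mathcal E$ is solvable, then there are matrices $K$, of fixed block sizes and arbitrarily close to the identity, such that $H(K)$ passes them.*

### 5.4 The Fourteen DAGs

Number the tests of Lemma 2 by $i=2,\dots,k$. Write $(\Pi_{i,l},\Delta_{i,l})$, $1\le l\le n_i$, for the entries of test $i$. The structure $\mathcal G(\mathcal E)$ has three parts.

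**The network.** The network contains an observed chain
$$X=X_0\to X_1\to\dots\to X_k$$
with latent parents $L_i\to X_i$. For each $i\ge2$ it also contains a side chain
$$L_i\to N_{i,1}\to\dots\to N_{i,n_i}.$$
Each $N_{i,l}$ is observed and has its own latent parent $L_{i,l}$. Let $\boldsymbol V$ collect the observed variables of the network.

**Two blocks.** The first block has observed variables $\boldsymbol Z=(D,A,B,C)$. The variable $D$ and a latent $\Lambda$ are parents of $A$, $B$ and $C$. For each $S\in\{A,B,C\}$, a latent $\Lambda_S$ is a parent of the *other* two members of $\{A,B,C\}$. We attach a set of variables to each label:
$$[S]=\{S\},\qquad[\bar A]=\{\Lambda_A\},\qquad[\bar B]=\{\Lambda_B,D\},\qquad[\bar C]=\{\Lambda_C,D\}.$$
The second block is a disjoint copy, marked with primes.

**Three varying mechanisms.** The children of $T$ are the observed variables $R$, $R'$ and $Y$. They share another latent parent $U$. Every DAG contains $R\to D$ and $R'\to D'$. The table lists the remaining parents. Each row describes one DAG per label, in the order shown.

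| DAGs | Label $\lambda$ | Parents of $R$ | Parents of $R'$ | Parents of $Y$ |
|---|---|---|---|---|
| 1, 2 | $A,\bar A$ | $X_k$ | $[\lambda]$ | $[\lambda]'$ |
| 3, 4 | $B,\bar B$ | $L_0$ | $[\lambda]$ | $[\lambda]'$ |
| 5, 6 | $C,\bar C$ | $L_1$ | $[\lambda]$ | $[\lambda]'$ |
| 7–10 | $A,\bar A,B,C$ | $\{L_{i,l}:\lambda\in\Pi_{i,l}\}$ | $[\lambda]$ | $A',B',C'$ |
| 11–14 | $A,\bar A,\bar B,\bar C$ | $\{N_{i,l}:\lambda\in\Delta_{i,l}\}$ | $[\lambda]$ | $A',B',C'$ |

Properties 1 and 2 of Theorem 1 hold by construction. For property 3, note that the only parent of $X$ has no other child in $\mathbb G^1$. In $\mathbb G^2$ all parents of $Y$ are latent roots. In the other DAGs the descendants of $X$ are $X_0,\dots,X_k$.

Define $\beta(x,y)=P(T\in\mathcal T^1,Y=y\mid X=x)$. Property 3 gives
$$P(y\mid\mathrm{do}(x))=P(y)+\beta(x,y)-\sum_{x^*}P(x^*)\beta(x^*,y).\tag{2}$$

### 5.5 Correctness

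**Lemma 3.** *Suppose that two models of $\mathcal G(\mathcal E)$ have the same observed distribution but different effects. Then a triple with $e_A\neq0$ passes all of the tests, and its dimension is at most the number of states of $\boldsymbol Z$.*

**Lemma 4.** *Suppose that $\mathcal E$ is solvable, and fix any distribution of $T$ with all $\pi_j>0$. Then two models of $\mathcal G(\mathcal E)$ have the same observed distribution and nonzero average treatment effects of opposite sign. In these models $X$ and $Y$ are binary, and all variables other than $T$ are finite.*

**Lemma 5.** *If $\mathcal E$ is solvable, then two faithful models of $\mathcal G(\mathcal E)$ have the same observed distribution but different effects.*

## 6. Conclusion

Identifiability is decidable for one DAG, and it remains decidable when the mixture variable is observed. We showed that it is undecidable for fourteen DAGs with latent confounders when the mixture variable is latent. A complete method must therefore restrict the structures or the state spaces. Our proof does not cover between two and thirteen DAGs. It also does not address generic identifiability, which tolerates failure on a null set of distributions.

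## 7. Appendix

### 7.1 Proof of Lemma 1

We use two published results.

- There is a finitely presented group $\Gamma$ for which the words that are nontrivial in some finite quotient form a recursively enumerable set that is not recursive ([13], in the form of [14, Theorem 2.1]). The complement of this set is therefore not recursively enumerable.
- Every nontrivial element of a finitely generated group of real matrices is nontrivial in some finite quotient [18].

Given a word $w$, take unknowns for the generators of $\Gamma$ and their inverses, together with $z_1,\dots,z_4$. Impose the inverse relations, the defining relations of $\Gamma$, and
$$z_1(1-w)z_2+z_3(1-w)z_4=1.$$
Introduce an unknown $t$ with $1=t+w$, and name all subexpressions. This produces a matrix system.

A solution gives a matrix representation of $\Gamma$ with $w\ne1$, so $w$ is nontrivial in a finite quotient. Conversely, let $w$ have order $o\ge2$ in a quotient with $p$ elements. In the regular representation, $1-w$ has rank $p-p/o\ge\lceil p/2\rceil$. The identity is a sum of two matrices of rank at most $\lceil p/2\rceil$, and each has the form $z(1-w)z'$. The system is then solvable. ∎

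### 7.2 Proof of Lemma 2

**What tests can express.** We always take $\Pi_1=\{A,\bar A\}$, which imposes nothing. Let $f_1,\dots,f_n\in\{e_A,1-e_A,e_B,e_C\}$. Let $\Delta_l$ consist of the label of the kernel of $f_l$. For $l<n$, let $\Pi_{l+1}$ consist of the label of its range. Then (1) says that $v_{l+1}=f_lv_l$ for all $l$. The test thus expresses $f_n\cdots f_1=0$.

Put $e=e_A$ and $\omega=e_Be_C$. Regard $c_n=e\omega^ne$ as an operator on $H_A$. For positive integers $a,b,d$, a test can express the vanishing of any of
$$\begin{aligned}
e\omega^ae&=c_a,\\
e\omega^a(1-e)\omega^be&=c_{a+b}-c_ac_b,\\
e\omega^a(1-e)\omega^b(1-e)\omega^de&=c_{a+b+d}-c_ac_{b+d}-c_{a+b}c_d+c_ac_bc_d.
\end{aligned}\tag{3}$$

Next consider the test $(\{A,\bar A\},\{\bar A\}),(\{B\},\{\bar B\}),(\{C\},\{\bar C,A\})$. It says that $e_Av=e_Av_2$, $v_2=e_Bv_3$ and $v_3\in e_CH_A$. It therefore expresses that $c_1$ is invertible on $H_A$.

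**The tests.** Give each equation $u=vv'+ww'$ three powers of two. Choose these powers to be distinct across the whole system and larger than $2m+1$. Let $N$ exceed both their total and $2m+1$. Impose the following conditions.

1. The operator $c_1$ is invertible, and $c_{n+1}=c_nc_1$ for $1\le n<N$.
2. For each unknown $u_i$, with $n=N+2i$,
$$c_{n+1}=c_nc_1,\quad c_{n+1}=c_1c_n,\quad c_{n+N}=c_nc_N,\quad c_{n+2N}=c_{n+N}c_N.$$
We *mark* the indices $n,n+1,n+N,n+2N$ with $u_i$.
3. For an equation $u_i=0$, impose $c_{N+2i}=0$. For an equation $u_i=1$, impose $c_{N+2i}=c_Nc_{2i}$.
4. For an equation $u=vv'+ww'$, add $N$ to its three powers to obtain $a,b,d$. Impose $c_b=0$ and the vanishing of the last line of (3). Mark $a+b+d,\ a,\ b+d,\ a+b,\ d$ with $u,v,v',w,w'$, respectively.
5. If condition 4 marks $n$ with $u_i$, and $jN<n<(j+1)N$, impose $c_n=c_{jN+2i}\,c_{n-jN-2i}$.

The marked indices and the indices $b$ are all distinct, and they lie strictly between $N$ and $4N$.

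**(a)** Condition 1 gives $c_n=c_1^n$ for $n\le N$. By condition 2, $U_i=c_1^{-(N+2i)}c_{N+2i}$ commutes with $c_1$. Conditions 2 and 5 give $c_n=c_1^nU_i$ whenever $n$ is marked with $u_i$. After we cancel powers of $c_1$, conditions 3 and 4 say that the $U_i$ solve $\mathcal E$.

**(b)** Let the $p\times p$ matrices $U_i$ solve $\mathcal E$. For $1\le n\le4N$, set $\hat c_n=I$ if $n\le N$, set $\hat c_n=U_i$ if $n$ is marked with $u_i$, and set $\hat c_n=0$ otherwise. The conditions are homogeneous in the index, so $c_n=\varepsilon^{2n}\hat c_n$ satisfies them for every $\varepsilon>0$.

The matrix $(s^{2n-1})_{1\le n,s\le4N}$ is a scaled Vandermonde matrix and is invertible. Hence there are matrices $G_s$ with $\sum_ss^{2n-1}G_s=\hat c_n$ for all $n\le4N$. Put
$$K_{AB}=\sqrt\varepsilon\,(I\ \cdots\ I),\qquad K_{BC}=\varepsilon\operatorname{diag}(I,2I,\dots,4N\,I),$$
and let $K_{CA}$ be the block column with entries $\sqrt\varepsilon\,G_s$. Then $K$ tends to the identity as $\varepsilon\to0$. In $H(K)$, the projection $e_S$ acts on the coordinates of group $S'$ by $K_{SS'}$. Therefore
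$$c_n=K_{AB}K_{BC}(K_{CB}K_{BC})^{n-1}K_{CA}=\varepsilon^{2n}\hat c_n.\qquad∎$$

### 7.3 Proof of Lemma 3

**Step 1: subspaces.** Let $\mathcal H$ be the space of real functions of $\boldsymbol Z$, with the inner product given by the common observed distribution. Let $E_D$ and $E_{D,S}$ denote conditional expectation given $D$ and given $(D,S)$. Then $e_S=E_{D,S}-E_D$ is an orthogonal projection. Let $W_S$ be the space of functions of $S$ alone, and let $W_{\bar S}=\ker e_S$. Define primed objects in the same way for the second block.

In either model, every bounded function $h$ of $[\lambda]$ satisfies
$$E[h\mid\boldsymbol Z]\in W_\lambda.\tag{4}$$
This is immediate for $\lambda=S$. For $\lambda=\bar S$, it holds because $\Lambda_S$ is independent of $(D,S)$.

If DAG $j$ has label $\lambda$, put $\mathcal W_j=W_\lambda\otimes W'_\lambda$ for $j\le6$, and $\mathcal W_j=W_\lambda\otimes\mathcal H'$ for $j\ge7$.

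**Step 2: the contribution of each DAG.** Fix the values of $T$, $U$ and $(R,R',Y)=(r,r',y)$. The three varying mechanisms are then functions $h,h',h''$ of the parents listed in the table. Let $F_j$ be the integral of
$$E[h\mid\boldsymbol V=\boldsymbol v]\;E[h'\mid\boldsymbol Z=\boldsymbol z]\;E[h''\mid\boldsymbol Z'=\boldsymbol z']$$
over $U$ and over $T\in\mathcal T^j$. The latent variables of the network and of the two blocks integrate out separately. The observed distribution therefore equals
$$P(\boldsymbol v)\,P(d\mid r)\,P(a,b,c\mid d)\,P(d'\mid r')\,P(a',b',c'\mid d')\sum_jF_j.$$
The factors before the sum are positive and are determined by the observed distribution. Let $\delta_j$ be the difference between the two models' versions of $F_j$. Then
$$\sum_{j=1}^{14}\delta_j=0.\tag{5}$$

Say that a function of $\boldsymbol V$ has *type $j$* if, in one of the two models, it equals $E[h\mid\boldsymbol V]$ for a bounded function $h$ of the listed parents of $R$ in $\mathbb G^j$. By (4) and finite dimensionality, $\delta_j$ is a finite sum of products of a function of type $j$ and an element of $\mathcal W_j$.

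**Step 3: contrasts along the main chain.** Fix values $x,x^*$ of $X$. Also fix a reference value, written $\circ$, for each variable in $\boldsymbol V$. For $0\le i\le k$, define
$$\sigma_i(s)=P(X_i=s\mid x)-P(X_i=s\mid x^*),$$
$$\Phi_if=\sum_s\sigma_i(s)\,E[f\mid X_{<i}=\circ,\ X_i=s].$$
These functionals depend only on the observed distribution. We apply them to the $\boldsymbol V$ argument of $\delta_j$. Each $\sigma_i$ sums to zero, and the following statements hold.

- For types 1 and 2, $\Phi_i=\Phi_0$, because $X_0,\dots,X_k$ is a Markov chain.
- For types 3–10, $\Phi_i=0$ unless $L_i$ is a parent of $R$. Indeed, the other latent variables are jointly independent of $X_i$ given $X_{<i}$.
- For types 11–14, $\Phi_0=\Phi_1=0$, because the side chains are independent of $(X_0,X_1)$.

Put $g=\Phi_0(\delta_1+\delta_2)$. Applying $\Phi_0$ and $\Phi_1$ to (5) gives
$$g\in(\mathcal W_1+\mathcal W_2)\cap(\mathcal W_3+\mathcal W_4)\cap(\mathcal W_5+\mathcal W_6).\tag{6}$$
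Applying $\Phi_i$ for $i\ge2$ gives
$$g=-\sum_{j\ge11}\Phi_i\delta_j.\tag{7}$$

**Step 4: contrasts along a side chain.** Fix $i\ge2$. For $1\le l\le n_i$, put $\tau_l(s)=\Phi_i(\mathbf 1_{N_{i,l}=s})$ and
$$\Psi_lf=\sum_s\tau_l(s)\,E[f\mid X_{\le i}=\circ,\ N_{i,<l}=\circ,\ N_{i,l}=s].$$
Set $\Psi_{n_i+1}=0$. Each $\tau_l$ sums to zero, and $\tau_{l+1}$ is the image of $\tau_l$ under the transition matrix from $N_{i,l}$ to $N_{i,l+1}$.

For types 1–10, $\Psi_l=0$ unless $L_{i,l}$ is a parent of $R$. In the remaining cases, the listed parents of $R$ are either $X_k$ or latent variables other than $L_i$ and $L_{i,l}$. They are independent of $N_{i,l}$ given $(X_{\le i},N_{i,<l})$.

Now let $f$ have type 11–14, so that $f$ is a function of the side chains. Given $X_{\le i}$, side chain $i$ is independent of the other side chains, whose distribution depends only on $X_{<i}$. Averaging over the other chains at $X_{<i}=\circ$ thus replaces $f$ by the same function $\bar f$ of chain $i$ in $\Phi_i$ and in every $\Psi_l$. The Markov property of this chain gives $\Phi_if=\Psi_1f$. If $N_{i,l}$ is not a parent of $R$, then $\bar f$ does not depend on $N_{i,l}$. Summing over that variable gives $\Psi_lf=\Psi_{l+1}f$.

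Define $g_l=-\sum_{j\ge11}\Psi_l\delta_j$. Then $g_1=g$ by (7), and $g_{n_i+1}=0$. Equation (5) and the last two paragraphs give
$$g_l\in\sum_{\lambda\in\Pi_{i,l}}W_\lambda\otimes\mathcal H',\qquad g_l-g_{l+1}\in\sum_{\lambda\in\Delta_{i,l}}W_\lambda\otimes\mathcal H'.\tag{8}$$

**Step 5: the triple.** The centering map $1-E_D$ sends $W_S$ into the range of $e_S$ and sends $W_{\bar S}$ into its kernel. Put
$$\tilde g=\big((1-E_D)\otimes(1-E_{D'})\big)g,$$
$$H=\{(1\otimes\theta)\tilde g:\ \theta\text{ is a linear functional on }\mathcal H'\}.$$
By (6), $(e_S\otimes1)\tilde g=(1\otimes e'_S)\tilde g$ for each $S$. Hence $H$ is invariant under the three projections and is a triple. The $e_S$ are self-adjoint, so they commute with the orthogonal projection onto $H$.

Center (8) in both factors, apply $1\otimes\theta$, and project onto $H$. This yields (1) for an arbitrary vector of $H$. Thus $H$ passes every test.

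**Step 6: the effect.** Suppose that $e_A$ vanishes on $H$ for every choice of $x,x^*,r,r',y$. We show that the two effects agree, which is a contradiction.

Let $G=\Phi_0\delta_1$. It is a function $G(a,a')$ that also depends on $(r,r',y)$. Since $e_A\otimes e'_A$ annihilates $\mathcal W_2$,
$$(e_A\otimes e_A')G=(e_A\otimes e_A')g=(e_A\otimes e_A')\tilde g=0.$$
By positivity, this identity holds at every point. Fixing $(d,d')$ in it shows that $G$ is a function of $a$ plus a function of $a'$. For any reference values $a_0,a_0'$, we therefore have
$$G(a,a')=\big[G(a,a_0')-G(a_0,a_0')\big]+G(a_0,a').\tag{9}$$

The two models' values of $\beta(x,y)-\beta(x^*,y)$ differ by
$$\sum_{r,r',a,a'}G(a,a')\,P(a\mid r)\,P(a'\mid r').$$
Mechanisms sum to one, so $\sum_{r'}F_1$ does not depend on $a$, and $\sum_rF_1$ does not depend on $\boldsymbol v$. Hence $\sum_{r'}G$ does not depend on $a$, and $\sum_rG=0$.

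The bracket in (9) contributes zero when we sum over $a'$ and then $r'$. The last term contributes zero when we sum over $a$ and then $r$. The models thus agree on every difference $\beta(x,y)-\beta(x^*,y)$. By (2), they have the same effect. ∎

### 7.4 Proof of Lemma 4

Take $K$ from Lemma 2(b), sufficiently close to the identity. Let $p$ be the size of group $A$. A *sign* is a random variable with values $\pm1$.

**Step 1: the observed variables of a block.** Put $\eta_S=K_{SA}\mathbf 1$, so that $\eta_A=\mathbf 1$. Start with random vectors $O_A,O_B,O_C$ whose coordinates are all independent. A coordinate whose entry in $\eta_S$ is $\eta$ takes the values $\pm\sqrt{1+\eta^2}$ and has mean $\eta$. Then $\xi_S=O_S-\eta_S$ has mean zero and identity covariance. Multiply this product distribution by the density
$$1+\xi_A^\top K_{AB}\xi_B+\xi_B^\top K_{BC}\xi_C+\xi_C^\top K_{CA}\xi_A,$$
which is positive when $K$ is close to the identity.

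Under the new distribution, $E[\xi_{S'}\mid O_S]=K_{S'S}\xi_S$, and the coordinates of the $\xi_S$ have Gram matrix $K$. Their span is therefore a copy $H$ of $H(K)$, on which $e_S$ is conditional expectation given $O_S$.

Let $R$ be a sign, and let $D$ be a sign with $E[D\mid R]=R/2$. Define $P(a,b,c\mid d)$ as the distribution of $(dO_A,dO_B,dO_C)$. It is strictly positive on a state space that does not depend on $d$. For $v=\sum_S\xi_S^\top v_S\in H$, define
$$\iota(v)=A^\top v_A+B^\top v_B+C^\top v_C=Dv+D\,\langle\mathbf 1^\top\xi_A,v\rangle.\tag{10}$$

**Step 2: the latent variables of a block.** We realize $P(a,b,c\mid d)$ so that every function $f$ with $E[f\mid D,S]=0$ has the form $E[h(\Lambda_S)\mid\boldsymbol Z]$.

Choose a basis $f_{S,1},f_{S,2},\dots$ of these functions. Let $\Lambda_S=(n,s)$ consist of a uniform basis index and an independent fair sign. For small $\kappa>0$,
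$$P_{S,n,s}(a,b,c\mid d)=P(a,b,c\mid d)(1+\kappa sf_{S,n})$$
is a conditional distribution with the same marginal on $S$ as $P$.

Let $\Lambda$ contain three things:

- a uniform choice $S^*\in\{A,B,C\}$;
- for each $d$, a draw of $S^*$ from $P(\cdot\mid d)$;
- for each $(d,n,s)$, a draw of the other two variables from $P_{S^*,n,s}(\cdot\mid d)$, conditional on that draw of $S^*$.

The variable $S^*$ outputs its draw indexed by $D$. The other two variables output their draws indexed by $(D,\Lambda_{S^*})$. These mechanisms respect the graph, and
$$P(a,b,c\mid d,\Lambda_S=(n,s))=P(a,b,c\mid d)(1+\kappa sf_{S,n}/3).$$
By Bayes' rule, $E[s\mathbf 1_{n=n_0}\mid\boldsymbol Z]$ is a nonzero multiple of $f_{S,n_0}$, as required.

It follows that, for every label $\lambda$ and every $v\in H_\lambda$,
$$\iota(v)=E[h\mid\boldsymbol Z]\quad\text{for some function $h$ of }[\lambda].\tag{11}$$
For $\lambda=S$, the function $\iota(v)$ depends only on $S$. For $\lambda=\bar S$, the term $Dv$ in (10) has mean zero given $(D,S)$. The other term is a function of $D$, and it vanishes when $\lambda=\bar A$.

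Build the second block in the same way, with $R'$ in place of $R$.

**Step 3: the network.** Let $X_0=L_0$ be a fair sign. For $i\ge1$, let $L_i=(\ell_+,\ell_-)$ consist of independent signs with means $1/2$ and $-1/2$, and set $X_i=\ell_{X_{i-1}}$. Then
$$E[\ell_++\ell_-\mid X_{i-1},X_i]=X_i-\tfrac12X_{i-1},\qquad E[\ell_+-\ell_-\mid X_{i-1},X_i]=X_iX_{i-1}+\tfrac12.\tag{12}$$
For $l\ge2$, generate $N_{i,l}$ from $N_{i,l-1}$ and $L_{i,l}$ by the same rule.

Let $L_{i,1}$ contain one independent sign $n_\ell$ for each value $\ell$ of $L_i$, with mean $\mu(\ell)=(\ell_++\ell_-)/4$. Set $N_{i,1}=n_{L_i}$. The distribution of $\boldsymbol V$ is strictly positive.

Fix $i\ge2$. Put $\nu_0=(X_i-X_{i-1}/2)/4$ and $\nu_l=2^{l-1}N_{i,l}$. We claim that, for each $l\ge1$,
$$\nu_l-\nu_{l-1}=E[h\mid\boldsymbol V]\quad\text{for some function $h$ of }L_{i,l}.\tag{13}$$
For $l\ge2$, this follows from the first identity in (12), applied to the side chain.

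For $l=1$, the distribution of $L_{i,1}$ given $\boldsymbol V$ depends only on $(X_{i-1},X_i,N_{i,1})$. Define
$$\phi(\ell)=1-\frac{7/4-\ell_++\ell_-}{16},\qquad h=\sum_\ell\phi(\ell)\frac{n_\ell-\mu(\ell)}{1-\mu(\ell)^2}.$$
By (12), the conditional means of $N_{i,1}$ and $\phi(L_i)$ given $(X_{i-1},X_i)$ are $\nu_0$ and $1-\nu_0^2$. Moreover, $E[h\mathbf 1_{N_{i,1}=s}\mid L_i]=s\phi(L_i)/2$. Hence
$$E[h\mid X_{i-1},X_i,N_{i,1}=s]=\frac{s(1-\nu_0^2)}{1+s\nu_0}=s-\nu_0,$$
which proves (13).

**Step 4: cancellation.** Let $\mathcal S_j$ be the span of the products
$$E[h\mid\boldsymbol V]\,E[h'\mid\boldsymbol Z]\,E[h''\mid\boldsymbol Z'],$$
where $h,h',h''$ are functions of the listed parents of $R,R',Y$ in $\mathbb G^j$.

Let $g=\sum_v\iota(v)\otimes\iota'(v)$, where $v$ runs over an orthonormal basis of $H$. Let $g^\lambda$ be the corresponding sum for $H_\lambda$. These sums do not depend on the bases. Thus $g=g^S+g^{\bar S}$ for each $S$, and $g^A=A^\top A'$. Consider the identity
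$$2^kX_k\,g=X_0\,g+\sum_{i=1}^k2^i\big(X_i-\tfrac12X_{i-1}\big)g.\tag{14}$$
By (11), the left side is the sum of $2^kX_kg^A\in\mathcal S_1$ and $2^kX_kg^{\bar A}\in\mathcal S_2$. Likewise $X_0g\in\mathcal S_3+\mathcal S_4$. By (12), the term with $i=1$ lies in $\mathcal S_5+\mathcal S_6$.

For $i\ge2$, apply test $i$ to each basis vector $v$, and put $g_l=\sum_v\iota(v_l)\otimes\iota'(v)$. Since $g_1=g$ and $g_{n_i+1}=0$, summation by parts gives
$$\nu_0\,g=\sum_{l=1}^{n_i}\nu_l(g_l-g_{l+1})-\sum_{l=1}^{n_i}(\nu_l-\nu_{l-1})g_l.$$
By (1) and (11), the first sum lies in $\mathcal S_{11}+\dots+\mathcal S_{14}$. By (1), (11) and (13), the second lies in $\mathcal S_7+\dots+\mathcal S_{10}$. Equation (14) therefore provides $\delta_j\in\mathcal S_j$ with
$$\sum_j\delta_j=0,\qquad\delta_1=2^kX_k\,A^\top A'.$$

**Step 5: the varying mechanisms.** Pad with zeros to obtain a common number $M$ of terms, and write
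$$\frac{\delta_j}{\pi_j}=\sum_{n=1}^ME[h_{jn}\mid\boldsymbol V]\,E[h'_{jn}\mid\boldsymbol Z]\,E[h''_{jn}\mid\boldsymbol Z'].$$
Let $U=(n,s,s')$ consist of a uniform index and two fair signs, all independent. When $T\in\mathcal T^j$, let $R$, $R'$ and $Y$ be signs whose means, given their parents, are
$$\gamma s\,h_{jn},\qquad\gamma s'\,h'_{jn},\qquad\gamma ss'\,h''_{jn}.$$
These mechanisms are strictly positive for small $|\gamma|$. Averaging over $s$ and $s'$ leaves only the constant term and the triple product. In the notation of Section 7.3,
$$F_j=\frac{\pi_j}{8}+\frac{\gamma^3rr'y}{8M}\,\delta_j.$$
Hence $\sum_jF_j=1/8$. The observed distribution is strictly positive and does not depend on $\gamma$.

Finally, $E[2^kX_k\mid X=x]=x$, $E[A\mid R=r]=r\mathbf 1/2$ and $E[A'\mid R'=r']=r'\mathbf 1/2$. These give $\beta(x,y)=\pi_1/2+\gamma^3p\,xy/(8M)$. By (2),
$$P(y\mid\mathrm{do}(x))=\frac12+\frac{\gamma^3p}{8M}\,xy.$$
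The models with parameters $\gamma\ne0$ and $-\gamma$ prove the lemma. ∎

### 7.5 Proof of Lemma 5

**Step 1: a faithful auxiliary model.** Give $T$ two values per DAG, and make all other variables binary. We use Meek's theorem that almost every parameterization of a DAG with binary variables is faithful to that DAG [19].

Suppose that the copies of observed variables $O_1$ and $O_2$ are d-connected in $\mathbb M$ given the copies of an observed set $\boldsymbol W$. The conditional covariance of $O_1$ and $O_2$ at a fixed value $\boldsymbol w$ is a rational function of the parameters. We show that this function is not identically zero.

First suppose that the d-connection occurs within some single DAG. Put all weight on that DAG's two values of $T$, and apply Meek's theorem. Relabeling states moves the dependence to $\boldsymbol w$.

Otherwise $O_1$ and $O_2$ are independent given $\boldsymbol W$ at each value of $T$. The connecting path must pass through $T$. Given $\boldsymbol W$, it connects $O_1$ to $T$ in some $\mathbb G^j$, and it connects $O_2$ to $T$ in a different $\mathbb G^{j'}$.

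Choose $t\in\mathcal T^j$ and $t'\in\mathcal T^{j'}$. By Meek's theorem and relabeling, $E[O_1\mid\boldsymbol w,t]$ depends on the mechanisms specific to $t$. Those mechanisms do not enter $E[O_1\mid\boldsymbol w,t']$. The difference between these two means is thus a nonzero rational function, and by symmetry the same holds for $O_2$. With all weight on $t$ and $t'$, the conditional covariance is a positive multiple of the product of the two differences.

There are finitely many choices of $(O_1,O_2,\boldsymbol W)$. Generic positive parameters therefore give a faithful model.

**Step 2: combining the models.** Take the two models of Lemma 4 with the auxiliary model's distribution of $T$. Replace each variable other than $T$ by a pair. Except at $R$, $R'$ and $Y$, the first coordinates follow Lemma 4, and the second coordinates independently follow the auxiliary model.

Add to $U$ a coin that shows heads with probability $\alpha$. On heads, the second coordinates of $R,R',Y$ follow their auxiliary mechanisms, and the first coordinates are fair coins. On tails, the first coordinates follow Lemma 4, and the second coordinates are fair coins.

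Given the coin, the two sets of coordinates are independent, because only one of them uses $T$. The observed distribution is therefore strictly positive and is the same for $\gamma$ and $-\gamma$.

At $\alpha=1$, this distribution has every dependence that faithfulness requires. Each dependence is witnessed by a nonzero polynomial in $\alpha$, so all of them hold for some $\alpha\in(0,1)$. Under intervention, the first coordinate of $Y$ has distribution $1/2+(1-\alpha)\gamma^3p\,xy/(8M)$, where $x$ is the first coordinate of the treatment. This differs between $\gamma$ and $-\gamma$. ∎

### 7.6 Proofs of Theorem 1 and Corollary 1

If $\mathcal E$ is unsolvable, then Lemmas 2(a) and 3 show that the effect is identifiable in $\mathcal G(\mathcal E)$. It is then also identifiable within any restricted class of models.

If $\mathcal E$ is solvable, then Lemma 4 shows that the effect is not identifiable, even when $T$ is uniform on fourteen values. Lemma 5 shows the same for faithful models.

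In each of the three settings, the effect is therefore identifiable if and only if $\mathcal E$ is unsolvable. The structure $\mathcal G(\mathcal E)$ is computable from $\mathcal E$ and has properties 1–3. Theorem 1 now follows from Lemma 1.

For Corollary 1, suppose that the function $s$ exists. By Lemmas 2(a), 3 and 4, every solvable $\mathcal E$ has a solution of size at most $s(\mathcal G(\mathcal E))^4$. Solvability at a fixed size is a first-order statement about real numbers, which is decidable by Tarski's theorem. Solvability would then be decidable, contradicting Lemma 1. ∎
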